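\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\title{\textbf{Memoryless Event-Triggered Control Suffices for Robust
Stabilization of Discrete-Time Systems with Arbitrarily Varying State Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to stabilize a nonlinear discrete-time system
with unknown, arbitrarily varying state delays when control updates must be at
least $N$ steps apart. The dynamics are continuous and the state is measured.
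Suppose that some causal controller, with access to a clock and to the entire
past, attains an asymptotic gain $\gamma$ with respect to additive disturbances
in the plant and in the updates, for all delays with $k-d(k)\to\infty$. We prove
that the same $N$ and the same $\gamma$ are attained by a memoryless rule. It
consists of a static, possibly discontinuous feedback of the sampled state and a
trigger that waits $N$ steps and then tests whether the current state and the held
input lie in a fixed set. The resulting loop is input-to-state stable with
overshoot and gain independent of the delays. Bounded delays suffice in the
hypothesis if the given controller is finite-dimensional, time-invariant, and
input-to-state stabilizing with delay-independent overshoot and gain. For globally
Lipschitz systems and linear gains, the rule can be quantized and converges
exponentially under bounded delays. An example shows that the result fails for
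time-dependent controllers that are tested on bounded delays only.
\end{abstract}

\section{Introduction}\label{Sec01}

An event-triggered controller holds its output until a test on the measured state
calls for a new value \citep{Tab07,HDT13}. In discrete time such a test may fire at
every step, and then nothing is saved \citep{EDK10}. Following \citet{ZBG23}, a
sequence of event times is called \emph{strongly nontrivial} if consecutive events
are always at least two steps apart. More generally, one may ask for stability
with events at least $N$ steps apart.

Delays raise a second issue. The state of a delay system is a segment of its
history, so a design based on system augmentation has to store past states and to
know a bound on the delay. \citet{ZBG23} avoid the storage by comparing the
measurement error with a threshold built from the current state and a decaying
function of time. They obtain strong nontriviality from a Lyapunov--Krasovskii
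hypothesis, Lipschitz conditions, and an inequality that involves the initial
function and the delay bound. Other designs for discrete-time systems with delays
are given by \citet{LHSH19} and \citet{ZB23}. All of these are sufficient
conditions for particular triggers. When they fail, one cannot tell whether the
required spacing is impossible, or whether a controller with a history buffer, a
delay estimator, a clock or a dynamic threshold would achieve it.

For systems without delays, several theorems reduce general controllers to static
state feedback; see \citet{CLSS97} for stabilization and \citet{Sha96} for the
$\ell^\infty$ gain of linear systems. These are the closest results in spirit to
ours. Applied to an augmented delay system, however, reductions of this kind return
a feedback of the whole stored history. Razumikhin functions are defined on the
current state alone and give delay-independent estimates
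\citep{Tee98,Jan01,LH09}, but their existence is only a sufficient condition (see
Remark~\ref{rem:raz}). The necessary and sufficient relaxation of \citet{GLR13}
concerns stability analysis with a given delay bound. We know of no earlier result
that reduces arbitrary controllers of nonlinear delay systems to memoryless ones,
with or without a constraint on the update times.

\textit{Statement of Contributions.} We prove such a reduction for every
continuous plant with measured state and arbitrarily varying state delays
(Theorem~\ref{thm:main}). Stability is understood robustly, with respect to additive
disturbances in the plant and in the updates. If any causal controller attains a
spacing $N$ and an asymptotic gain $\gamma$ for all delays with
$k-d(k)\to\infty$, then so does a rule whose disturbance-free form is
\[
u(k)=\kappa(x(k_i)),\quad k\in[k_i,k_{i+1}),\qquad
k_{i+1}=\min\{k\ge k_i+N\mid (x(k),\kappa(x(k_i)))\in E\}.
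\]
The function $\kappa$ and the set $E$ do not depend on time, on the delays or on the
initial data. The theorem covers both a prescribed feedback law and the joint
design of feedback and trigger. For finite-dimensional time-invariant controllers
with delay-independent overshoot and gain, only bounded delays are needed in the
hypothesis.

The proof rests on one observation. A delay can return a value infinitely often only
if the state takes that value infinitely often. In a game against the delay, a
violation of this constraint is a winning condition of Rabin type, and Rabin games
can be won without memory. The theorem on games is due to \citet{Eme85} and
\citet{Kla94}, and games are an established tool in controller synthesis
\citep{Tab09}. Our contribution is the encoding of the delay, and the passage from
finitely many Rabin pairs to a global stability estimate with no loss of gain.

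Section~\ref{Sec02} describes the model and recalls the result on games.
Section~\ref{Sec03} states and proves the main theorem. Section~\ref{Sec04} treats
linear and globally Lipschitz systems. Section~\ref{Sec05} contains two examples,
and Section~\ref{Sec06} concludes.

\section{Preliminaries}\label{Sec02}

We write $\|\cdot\|$ for the Euclidean norm of a vector. The norm of a tuple or a
finite sequence of vectors is the largest norm of its entries. The classes $\Kinf$
and $\mathcal{KL}$ have their usual meaning. Intervals of time consist of integers.

Consider the system
\begin{equation}\label{sys}
x(k+1)=f(x(k),u(k),w(k))+v(k),\qquad
w(k)=\big(x(k-d_1(k)),\dots,x(k-d_q(k))\big),
\end{equation}
for $k\ge0$, where $x(k)\in\R^n$, $u(k)\in\R^m$, and $v$ is a disturbance. The map
$f$ is continuous and $f(0,0,0)=0$. The delays $d=(d_1,\dots,d_q)$ are arbitrary
sequences of nonnegative integers. Put $h(k)=k-\max_i d_i(k)$. The delays are
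\emph{admissible} if $h(k)\to\infty$; in particular, bounded delays are admissible.
The initial function $\varphi$ lists $x(k)$ on a finite interval that ends at $0$
and contains all nonpositive times referred to in~\eqref{sys}.

Fix an integer $N\ge1$, a continuous map $p:\R^n\to\R^m$, and a closed set
$\Theta\subseteq\R^m$ containing $0$. A counter $c(k)\in\{1,\dots,N\}$ records the
time since the last event, saturated at $N$. At each time $k$, one of two actions is
taken:
\begin{equation}\label{act}
\begin{array}{lll}
\text{hold:} & u(k)=u(k-1), & c(k+1)=\min\{c(k)+1,N\},\\[2pt]
\text{update:} & u(k)=p(x(k))+\theta(k)+\eta(k),\ \ \theta(k)\in\Theta, & c(k+1)=1.
\end{array}
\end{equation}
An update, or \emph{event}, is permitted only if $c(k)=N$. Events are therefore at
least $N$ steps apart, and $N=2$ expresses strong nontriviality. The choice
$\Theta=\{0\}$ prescribes the feedback law $p$, while $\Theta=\R^m$ leaves the input
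free. The disturbance $\eta(k)$ is an error in the updated value, and $\eta(k)=0$ at
holds. We write
\[
z(k)=(x(k),u(k-1)),\qquad \rho(k)=\|(v(k),\eta(k))\|,\qquad
\bar\rho=\sup\nolimits_k\rho(k).
\]
The initial data are $\varphi$, $u(-1)$ and $c(0)$, and their size is
$R_0=\max\{\|\varphi\|,\|u(-1)\|\}$.

\begin{definition}[Causal controller]\label{def:causal}
A causal controller selects the action at time $k$, including $\theta(k)$, as an
arbitrary function of $k$, the initial data, and $d(i),v(i),\eta(i)$ for $i<k$. It has
asymptotic gain $\gamma\in\Kinf$ if every solution with admissible delays and
bounded disturbances satisfies
\begin{equation}\label{AG}
\limsup_{k\to\infty}\|z(k)\|\le\gamma\Big(\limsup_{k\to\infty}\rho(k)\Big).
\end{equation}
\end{definition}

Such a controller knows the whole past trajectory and all past delays, but not the
current delays. Condition~\eqref{AG} is the asymptotic gain property of
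\citet{SW96}. It imposes no bound on the overshoot or on the convergence time.

\begin{definition}[Finite-dimensional controller]\label{def:fd}
A finite-dimensional controller has an internal state $\zeta\in\R^{n_\zeta}$,
$n_\zeta\ge0$. Its action is a fixed function of $y(k)=(z(k),\zeta(k),c(k))$, and
$\zeta(k+1)=\Phi(y(k))+\xi(k)$ for a fixed map $\Phi$. No regularity of these maps is
assumed. We include the disturbance $\xi(k)$ in $\rho(k)$ and $\zeta(0)$ in $R_0$, and
put $|y|=\|(z,\zeta)\|$. The closed loop is delay-independently input-to-state stable
(ISS) with gain $\gamma\in\Kinf$ if, for some $\Gamma\in\Kinf$, every solution with
bounded delays and bounded disturbances satisfies
\begin{equation}\label{O}
|y(k)|\le\Gamma(\max\{R_0,\bar\rho\})\quad\text{for all }k\ge0
\tag{O}
\end{equation}
and $\limsup_{k\to\infty}|y(k)|\le\gamma(\bar\rho)$.
\end{definition}

Buffers of past states, observers and dynamic threshold variables all have this
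form. The convergence time may depend on the delay bound in any way. We always take
$\Gamma(s)\ge s$. A solution on a finite interval can be continued with zero delays
and zero disturbances, so \eqref{O} is a statement about finite solutions. In
particular, it extends to all admissible delays.

\begin{definition}[Memoryless rule]
A memoryless rule is a pair $(\kappa,E)$ with $E\subseteq\R^n\times\R^m$ and
$\kappa(x)\in p(x)+\Theta$ for all $x\in\R^n$. It updates exactly when $c(k)=N$ and
$z(k)\in E$, and then $u(k)=\kappa(x(k))+\eta(k)$.
\end{definition}

Apart from the held input, such a rule keeps only the counter $c$, which implements
a waiting time as in \citet{SF16}. For $N=2$ the counter is a single bit.

We measure time in generations, as is customary for asynchronous iterations
\citep{BT89}. For admissible delays let
\[
T_0=0,\qquad T_{j+1}=\min\{T>T_j\mid h(k)\ge T_j\text{ for all }k\ge T\},\qquad
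\nu(k)=\max\{j\mid T_j\le k\}.
\]
If the delays are bounded by $\tau$, then $\nu(k)\ge\lfloor k/(\tau+1)\rfloor$.

Finally, we recall the result on games. Two players move a token along the edges of a
directed multigraph in which every vertex has an outgoing edge. Each vertex belongs
to one player, who chooses the next edge. A \emph{Rabin pair} $(G,B)$ consists of two
sets of edges. An infinite play \emph{satisfies} the pair if it uses $G$ infinitely
often and $B$ only finitely often. A strategy is \emph{positional} if its choice
depends on the current vertex only.

\begin{theorem}[\citealp{Eme85,Kla94}]\label{thm:rabin}
Suppose that the first player wins exactly those plays that satisfy at least one of
finitely many given Rabin pairs. Then the first player has a single positional
strategy that wins from every vertex from which this player has any winning
strategy.
\end{theorem}

The graph may have any cardinality; for this see also
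\citet[Theorem~3.3]{CO26}, which lifts positionality from finite to arbitrary graphs.

\section{Memoryless Event-Triggered Control}\label{Sec03}

Our main result says that the three classes of controllers attain the same pairs
$(N,\gamma)$.

\begin{theorem}\label{thm:main}
Consider \eqref{sys}--\eqref{act}, and let $\gamma\in\Kinf$. The following statements
are equivalent.
\begin{itemize}
\item[(i)] Some causal controller has asymptotic gain $\gamma$.
\item[(ii)] Some finite-dimensional controller makes the closed loop
delay-independently ISS with gain $\gamma$.
\item[(iii)] There is a Borel memoryless rule $(\kappa,E)$ with asymptotic gain
$\gamma$, and there are $\beta\in\mathcal{KL}$ and $\gamma_1\in\Kinf$ such that all its
solutions with admissible delays and bounded disturbances satisfy
\begin{equation}\label{KL}
\|z(k)\|\le\max\{\beta(R_0,\nu(k)),\,\gamma_1(\bar\rho)\}\quad\text{for all }k\ge0.
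\end{equation}
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first reduces stability to \eqref{O} and a bound on
periodic solutions. By a \emph{periodic solution} we mean a solution on all of
$\mathbb{Z}$ for which $y$, the delays and the disturbances have a common period.

\begin{lemma}\label{lem:closing}
Suppose that a finite-dimensional controller satisfies \eqref{O}, and that
\begin{equation}\label{P}
\max_k|y(k)|\le\gamma(\bar\rho)\quad\text{for every periodic solution.}
\tag{P}
\end{equation}
Then \eqref{AG} and \eqref{KL} hold, with $|y|$ in place of $\|z\|$, for all admissible
delays and bounded disturbances. One can take $\gamma_1(s)=\Gamma(\gamma(3s)+s)$.
\end{lemma}

\begin{proof}
Fix $R,\varepsilon>0$ and a solution with $R_0,\bar\rho\le R$. By \eqref{O}, the solution
and its initial function are bounded by $M=\Gamma(R)$. Choose
$\delta\in(0,\varepsilon]$ such that $f$ changes by at most $\varepsilon$ when its
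arguments, all of norm at most $M$, change by at most $\delta$. Partition
$\{y\mid|y|\le M\}$ into finitely many cells of diameter at most $\delta$, on each of
which $c$ is constant. Let $H$ be the number of cells and $J=H2^H+1$.

\emph{Step 1: closing a segment.} Let $0\le t_0<\dots<t_J$ be times such that
\begin{itemize}
\item[(S1)] $h(k)\ge t_{j-1}$ whenever $1\le j\le J$ and $k\ge t_j$;
\item[(S2)] either $t_j-1$ is an event time for every $j\ge1$, or $[t_0,t_J)$
contains no event time.
\end{itemize}
We claim that, for some $j\ge1$,
\begin{equation}\label{closed}
|y(k)|\le\gamma\Big(\sup_{t\ge t_0}\rho(t)+2\varepsilon\Big)+\varepsilon
\quad\text{for }t_{j-1}\le k\le t_j.
\end{equation}
Label each $j\in\{1,\dots,J\}$ by the cell of $y(t_j)$ together with the set of cells
visited during $[t_{j-1},t_j)$. Two indices $i<j$ have the same label. Extend the
restriction of $y$ to $[t_i,t_j)$ periodically. We check that this gives a periodic
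solution with slightly different disturbances.

The actions are functions of $y$, so they are unchanged. By (S1), each delayed value
used during $[t_i,t_j)$ comes from $[t_{i-1},t_j)$. If it comes from $[t_{i-1},t_i)$,
equality of the labels lets us replace it by a $\delta$-close value from
$[t_{j-1},t_j)\subseteq[t_i,t_j)$. All delayed values then lie on the periodic
sequence, and they are produced by periodic delays. It remains to make the last step
end at $y(t_i)$ instead of $y(t_j)$. These points have the same counter and are
$\delta$-close. We correct $x$ and $\zeta$ through $v$ and $\xi$. In the first case of
(S2) we correct $u$ through $\eta(t_j-1)$, and in the second case $u$ needs no
correction. In total, $\rho$ grows by at most $\varepsilon+\delta\le2\varepsilon$ at each
step. Now \eqref{P} bounds $y$ on $[t_i,t_j)$, and $y(t_j)$ is $\delta$-close to $y(t_i)$.
This proves \eqref{closed}.

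\emph{Step 2: the asymptotic gain.} Let $\bar y=\limsup_k|y(k)|$. For arbitrarily
large $t_0$ we can choose times satisfying (S1) and (S2) such that each
$[t_{j-1},t_j]$ contains a time with $|y(k)|\ge\bar y-\varepsilon$. We use the first case of
(S2) if there are infinitely many events, and the second otherwise. Apply
\eqref{closed}, let $t_0\to\infty$, and then let $\varepsilon\to0$. This gives
$\bar y\le\gamma(\limsup_k\rho(k))$.

\emph{Step 3: uniform convergence.} Put $\nu^*=(2J+1)J$, which depends only on $R$ and
$\varepsilon$. Consider the intervals $I_i=[T_{iJ},T_{(i+1)J})$ for $0\le i\le2J$. If some
$I_i$ contains no event time, take $t_j=T_{iJ+j}$. Otherwise, take $t_j-1$ to be an event
time in $I_{2j}$. In both cases (S1) and (S2) hold and $t_J\le T_{\nu^*}$. Restart the
solution at the time $t_j$ given by \eqref{closed}. By (S1), its values on
$[t_{j-1},t_j]$ serve as initial data. Since the controller is time-invariant,
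\eqref{O} gives
\begin{equation}\label{unif}
|y(k)|\le\gamma_1(\max\{\bar\rho,\varepsilon\})\quad\text{for all }k\ge T_{\nu^*}.
\end{equation}

Let $\omega(R,j)$ be the supremum of $|y(k)|$ over all solutions and times with
$R_0\le R$, $\nu(k)\ge j$ and $|y(k)|>\gamma_1(\bar\rho)$, where $\sup\emptyset=0$. Since
$\gamma_1\ge\Gamma$, \eqref{O} shows that such solutions have $\bar\rho<R_0$. Hence
$\omega(R,j)\le\Gamma(R)$, and \eqref{unif} gives $\omega(R,j)\le\gamma_1(\varepsilon)$ for
$j\ge\nu^*$. So $\omega$ is nondecreasing in $R$ and decreases to $0$ in $j$. The function
\[
\beta(R,t)=\Big[\Gamma(R)\Big(e^{-t}+\int_R^{R+1}\!\!\int_{t-1}^{t}
\omega(R',\max\{0,\lfloor t'\rfloor\})\,dt'\,dR'\Big)\Big]^{1/2}
\]
is of class $\mathcal{KL}$ and dominates $\omega$. This proves \eqref{KL}.
\end{proof}

We next remove the history from the problem. Let $F\subset\R^n$ be finite. An
\emph{$F$-run} is an infinite sequence that obeys \eqref{act} and the first equation of
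\eqref{sys}, where each entry of $w(k)$ is specified by a \emph{symbol} from
$F\cup\{*\}$. A symbol $s\in F$ stands for the vector $s$, and $*$ stands for the current
state $x(k)$. The run is \emph{fair} if every $s\in F$ that is used infinitely often
satisfies $x(k)=s$ for infinitely many $k$.

\begin{lemma}\label{lem:game}
Assume (i). Let $F\subset\R^n$ be finite, let
$\cR=\{r_1<\dots<r_\ell\}\subset(0,\infty)$, and let $\tilde\gamma=(1+\varepsilon)\gamma$ with
$0<\varepsilon\le1$. There is a memoryless rule such that, for each of its fair $F$-runs and
each $r\in\cR$,
\begin{equation}\label{fair}
\rho(k)\le r\ \text{ for all large }k\quad\Longrightarrow\quad
\|z(k)\|\le\tilde\gamma(r)\ \text{ for all large }k.
\end{equation}
\end{lemma}

\begin{proof}
We define a game between the controller and an opponent. The controller owns the
vertices $(z,c)$ and $[x]$, and the opponent owns the vertices $(z,c,\mathrm{hold})$ and
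$[x,\theta]$. Here $z=(x,u)\in\R^n\times\R^m$, $1\le c\le N$ and $\theta\in\Theta$.

From $(z,c)$ the controller moves to $(z,c,\mathrm{hold})$ or, if $c=N$, may instead move to
$[x]$. From $[x]$ it moves to any $[x,\theta]$. The opponent then chooses $q$ symbols and
a vector $v$, and at $[x,\theta]$ also a vector $\eta$. Each such choice is a separate edge,
which leads to the vertex $(z,c)$ prescribed by \eqref{sys}--\eqref{act}. Thus the
opponent's edges correspond to time steps, and plays correspond to $F$-runs.

The Rabin pairs are the following sets of opponent's edges:
\begin{align*}
G_s&=\{s\text{ is one of the symbols}\}, & B_s&=\{x(k+1)=s\}, && s\in F,\\
G_i&=\{\rho(k)>r_i\}, & B_i&=\{\|z(k+1)\|>\tilde\gamma(r_{i+1})\}, && 0\le i\le\ell,
\end{align*}
where $r_0=-1$ and $B_\ell=\emptyset$. A play satisfies some pair $(G_s,B_s)$ exactly when
it is not fair.

The controller wins from every vertex $(z,c)$, as follows. It runs the causal controller
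of (i) with $z(0)=z$, $c(0)=c$, and an initial function that contains every point of $F$. It
reads the symbol $*$ as the delay $0$. It reads a symbol $s\in F$ at time $k$ as the delay
that points to the latest time $t\le k$ with $x(t)=s$. The play is then a solution of
\eqref{sys} under the causal controller. If the play is not fair, it is won. If it is fair,
then after some time only symbols that are visited infinitely often are used from $F$, so
the delays are admissible. Let $i$ be the largest index for which $G_i$ occurs infinitely
often. If $i=\ell$, the play is won. Otherwise $\rho(k)\le r_{i+1}$ for all large $k$, and
\eqref{AG} gives $\limsup_k\|z(k)\|\le\gamma(r_{i+1})<\tilde\gamma(r_{i+1})$. So the play
satisfies $(G_i,B_i)$.

By Theorem~\ref{thm:rabin}, one positional strategy wins from all vertices $(z,c)$. Its
choices at the vertices $(z,N)$ define $E$, and its choices at the vertices $[x]$ define
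$\kappa$. A fair $F$-run of this rule satisfies some pair $(G_i,B_i)$ with
$0\le i\le\ell$. If $\rho(k)\le r_j$ for all large $k$, then $i<j$, and therefore
$\|z(k)\|\le\tilde\gamma(r_{i+1})\le\tilde\gamma(r_j)$ for all large $k$.
\end{proof}

Property \eqref{fair} concerns the long run only. To bound transients, we show that
they can be repeated forever with disturbances of controlled size. Define two functions of
class $\Kinf$, independent of $F$, $\cR$ and $\varepsilon$, by
\begin{equation}\label{Gamma}
\begin{aligned}
\Lambda(r)&=r+2\gamma(r)+\max\{\|f(x,u,w)\|\mid\|(x,u,w)\|\le r+2\gamma(r)\},\\
\Gamma(r)&=r+2\gamma(\Lambda(r)).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:over}
Let $(\kappa,E)$ be the rule of Lemma~\ref{lem:game}. Suppose that $r,\Lambda(r)\in\cR$ and
$r>2\gamma(r_1)$. Consider a solution on $[0,T]$, $T\ge1$, with $R_0,\bar\rho\le r$ and
$\|u(T-1)\|>2\gamma(r_1)$, such that $x(k)\in F$ for all $k<T$, including the initial
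function. Then $\|z(k)\|\le\Gamma(r)$ on $[0,T]$. Moreover, $\|\kappa(x)\|\le\Gamma(r)$
whenever $x\in F$, $(x,u)\in E$ and $\|(x,u)\|\le r$.
\end{lemma}

\begin{proof}
We first prove a transfer property. From any state whose held input has norm greater than
$2\gamma(r_1)$, the closed loop can be driven to any target $(x^*,u^*,c^*)$ with
$\|(x^*,u^*)\|\le r$, using only the symbol $*$ and disturbances with $\rho\le\Lambda(r)$.

Consider the run from the given state with symbols $*$ and $v=0$, in which at every event
$\eta(k)$ is chosen so that $\|\eta(k)\|=r$ and $\|u(k)\|=\|\kappa(x(k))\|+r$. This run is
fair, and $\|u(k)\|>2\gamma(r_1)$ at all times. If it had finitely many events, $\rho$ would
eventually vanish, contradicting \eqref{fair} at the level $r_1$. So there are infinitely
many events. By \eqref{fair} at the level $r$, some event time $k$ has
$\|z(k)\|,\|z(k+1)\|\le2\gamma(r)$, and hence $\|\kappa(x(k))\|\le2\gamma(r)$. At this time
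choose $\eta(k)=u^*-\kappa(x(k))$ instead, and choose $v$ so that
$x(k+1)=\dots=x(k+c^*)=x^*$. No event is permitted at the times $k+1,\dots,k+c^*-1$, so the
target is reached at time $k+c^*$. These disturbances are bounded by $\Lambda(r)$, which
proves the transfer property.

Now fix $u^*$ with $\|u^*\|=r$. Start from the final state of the given solution. Transfer
successively to $(x^*,u^*,1)$ for each value $x^*$ of $\varphi$, and then to $(z(0),c(0))$.
Replay the given solution, with its delayed values as symbols. The rule is memoryless, so it
repeats its actions. Repeating this cycle forever gives an $F$-run with
$\rho\le\Lambda(r)$. The run is fair, because each cycle visits every point that it uses as a
symbol. By \eqref{fair} at the level $\Lambda(r)$, the whole cycle satisfies
$\|z\|\le2\gamma(\Lambda(r))\le\Gamma(r)$.

For the last assertion, take $T=1$, $z(0)=(x,u)$, $c(0)=N$, zero delays and $v(0)=0$. Choose
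$\eta(0)$ of norm $r$ with $\|u(0)\|=\|\kappa(x)\|+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (iii) implies (ii), with $n_\zeta=0$ and
$\Gamma(s)=\max\{s,\beta(s,0),\gamma_1(s)\}$. If (ii) holds, then \eqref{P} holds, because
periodic delays are bounded. Lemma~\ref{lem:closing} then gives (i), on taking $\zeta(0)=0$ and
$\xi=0$.

Assume (i). By Lemma~\ref{lem:closing}, it suffices to construct a Borel memoryless rule that
satisfies \eqref{P}, and \eqref{O} with $\Gamma$ from \eqref{Gamma}.

\emph{Step 1: a rule on a countable dense set.} Let $D=\Q^n$ and $D'=\Q^m\setminus\{0\}$. Take
finite sets $F_j$ increasing to $D$, and nonempty finite sets $\cR_j$ increasing to
$\Q_{>0}\cup\Lambda(\Q_{>0})$. Let $(p+\theta_j,E_j)$ be the rule of Lemma~\ref{lem:game} for
$F_j$, $\cR_j$ and $\varepsilon=1/j$. We regard $\Theta\cup\{\infty\}$ as a compact subset of the
sphere $\R^m\cup\{\infty\}$. By a diagonal argument, we may pass to a subsequence along which,
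for all $(x,u)\in D\times D'$, the point $\theta_j(x)$ converges to some
$\theta_\infty(x)\in\Theta\cup\{\infty\}$ and the truth value of $(x,u)\in E_j$ is eventually
constant. Let $E_\infty\subseteq D\times D'$ be the limit set. Since $\min\cR_j\to0$,
Lemma~\ref{lem:over} and the continuity of $\Gamma$ give
\begin{equation}\label{finite}
\theta_\infty(x)\neq\infty\quad\text{and}\quad\|p(x)+\theta_\infty(x)\|\le\Gamma(\|(x,u)\|)
\qquad\text{for }(x,u)\in E_\infty.
\end{equation}

Call a solution of the rule $(p+\theta_\infty,E_\infty)$ \emph{rational} if all its values of
$x$ lie in $D$ and all its values of $u$ lie in $D'$, initial data included. A finite or periodic
rational solution involves finitely many points. For all large $j$ it is therefore a solution of
the $j$th rule with values of $x$ in $F_j$, once we add $\theta_\infty(x(k))-\theta_j(x(k))$ to
$\eta(k)$ at each event. These corrections tend to zero.

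If the solution is periodic, it is a fair $F_j$-run. For rational $r>\bar\rho$ and large $j$,
\eqref{fair} gives $\max_k\|z(k)\|\le(1+1/j)\gamma(r)$. If the solution is finite, its last input
is nonzero, so Lemma~\ref{lem:over} applies for rational $r>\max\{R_0,\bar\rho\}$ and large $j$.
Letting $j\to\infty$ and then decreasing $r$, we obtain \eqref{P} and \eqref{O} for rational
solutions.

\emph{Step 2: extension to all states.} Choose Borel maps $\pi_i:\R^n\to D$ and
$\pi_i':\R^m\to D'$ that move each point by less than $1/i$. Let $\theta^*(x)$ be the
lexicographically least cluster point of the sequence $\theta_\infty(\pi_i(x))$, with the sphere
embedded in $\R^{m+1}$. This is a Borel function of $x$. Let $x^i=\pi_{i'}(x)$, where $i'\ge i$ is
the least index for which $\theta_\infty(\pi_{i'}(x))$ is within $1/i$ of $\theta^*(x)$ on the
sphere. Let $u^i=\pi_i'(u)$. Then $x^i$ and $u^i$ are Borel functions of $x$ and $u$, respectively,
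and
\[
x^i\to x,\qquad u^i\to u,\qquad\theta_\infty(x^i)\to\theta^*(x).
\]
Define the Borel set
\[
E=\{(x,u)\mid(x^i,u^i)\in E_\infty\text{ for infinitely many }i\}.
\]
By \eqref{finite}, $\theta^*(x)\ne\infty$ whenever $(x,u)\in E$. Put $\kappa=p+\theta^*$ where
$\theta^*$ is finite, and $\kappa=p$ elsewhere.

Consider a finite or periodic solution of $(\kappa,E)$. Cut the time axis immediately after each
event time. On each piece, $u(k-1)$ is constant, $z(k)$ takes finitely many values, and there is at
most one event time. At a hold with $c(k)=N$, we have $(x(k)^i,u(k-1)^i)\notin E_\infty$ for all
large $i$. At the event time, this pair lies in $E_\infty$ for infinitely many $i$. Each piece
therefore admits arbitrarily large indices $i$ for which $E_\infty$ reproduces all its decisions to
hold or update.

Choose such an index for each piece, periodically in the periodic case, and replace $z(k)$ by
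$(x(k)^i,u(k-1)^i)$. In the finite case, approximate $\varphi$ with the index of the first piece.
Keep the delays, and let \eqref{sys}--\eqref{act} define the new disturbances. The held input is
still constant between events, so the result is a rational solution. As the chosen indices tend to
infinity, its values converge to the original ones. So do its disturbances, because $f$ and $p$ are
continuous and $\theta_\infty(x^i)\to\theta^*(x)$. Hence \eqref{P} and \eqref{O} pass from rational
solutions to the given one. This proves (iii).
\end{proof}

The proof also applies to periodic sampling, and in particular to ordinary feedback.

\begin{corollary}\label{cor:static}
Suppose that a causal controller with asymptotic gain $\gamma$ updates whenever $c(k)=N$. Then (iii)
holds with $E=\R^n\times\R^m$. For $N=1$, the rule is the static state feedback
$u(k)=\kappa(x(k))+\eta(k)$.
\end{corollary}

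\begin{proof}
In Lemma~\ref{lem:game}, delete the hold edges that leave the vertices $(z,N)$. The controller still
wins, and each $E_j$ is the whole space. Hence $E_\infty=D\times D'$ and $E=\R^n\times\R^m$.
\end{proof}

With zero disturbances and delays bounded by $\tau$, estimate \eqref{KL} gives
$\|z(k)\|\le\beta(R_0,\lfloor k/(\tau+1)\rfloor)$. Under (i) or (ii), one rule thus yields global
asymptotic stability for every delay bound, and its event times are strongly nontrivial if $N\ge2$.

\begin{remark}\label{rem:raz}
The statements of Theorem~\ref{thm:main} do not imply the existence of a Razumikhin function. Let
$n=q=N=1$, let $f(x,u,w)$ be the median of $0$, $\operatorname{sat}(x)^3$ and $-w$, where
$\operatorname{sat}$ clips to $[-1,1]$, and reset $u$ to $0$ at each step. Suppose that $\rho<1/8$ from
some time on. Then $[-1/2,1/2]$ is invariant, and $|f|\le|x|/4$ there. A solution that avoids this
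interval keeps its sign, so eventually $f=0$, which is a contradiction. As $|f|\le1$ everywhere, (i)
holds with $\gamma(r)=9r$. But $f(1,u,-1)=1$ and $f(-1,u,1)=-1$ for all $u$. So no function $V$
satisfies $V(f(x,u,w))<\max\{V(x),V(w)\}$ at both points.
\end{remark}

\section{The Linear Case}\label{Sec04}

For the linear system
\begin{equation}\label{lsys}
x(k+1)=A_1x(k)+A_2x(k-d(k))+Bu(k)+v(k),
\end{equation}
with a prescribed law $p(x)=Kx$ or with a free input, one is mainly interested in linear gains and
exponential decay. The next result uses only global Lipschitz continuity. A \emph{quantizer of
relative error $\sigma$} is a map $Q$, acting on $\R^n$ and on $\R^m$, with
$\|Q(a)-a\|\le\sigma\|a\|$ for all $a$. An example is the logarithmic quantizer of \citet{EM01},
applied to each coordinate.

\begin{theorem}\label{thm:lin}
Let $f$ and $p$ be globally Lipschitz, and suppose that some causal controller has asymptotic gain
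$\gamma(r)=gr$. Let $(p+\theta,E)$ be the rule constructed in Theorem~\ref{thm:main}, and let $g'>g$.
There are $\sigma>0$, $C\ge1$ and $\lambda\in(0,1)$ such that, for every quantizer $Q$ of relative error
$\sigma$, the memoryless rule
\[
\kappa_Q(x)=p(x)+\theta(Q(x)),\qquad E_Q=\{(x,u)\mid(Q(x),Q(u))\in E\}
\]
has asymptotic gain $r\mapsto g'r$ and satisfies, for all admissible delays,
\begin{equation}\label{exp}
\|z(k)\|\le C\max\{\lambda^{\nu(k)}R_0,\,\bar\rho\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $L$ be a Lipschitz constant of $f$ and $p$. By \eqref{Gamma}, the unquantized rule satisfies
\eqref{O} with $\Gamma(r)=C_1r$ for some $C_1\ge1$. Take a finite or periodic solution of the quantized
rule, and let $M$ be the largest norm of its values of $x$ and $u$, initial data included. Applying $Q$
to these values gives a solution of the unquantized rule with the same events and delays. Its
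disturbances are at most $\bar\rho+(1+L)\sigma M$. In the periodic and in the finite case,
respectively, we obtain
\[
(1-\sigma)M\le g\big(\bar\rho+(1+L)\sigma M\big),\qquad
(1-\sigma)M\le C_1\max\{(1+\sigma)R_0,\ \bar\rho+(1+L)\sigma M\}.
\]
For small $\sigma$, the quantized rule therefore satisfies \eqref{P} with the gain $g'r$, and \eqref{O}
with $\Gamma(r)=C_2r$ for some $C_2\ge1$. Lemma~\ref{lem:closing} gives the asymptotic gain, and
$\gamma_1(s)=C_3s$ with $C_3\ge1$.

In the proof of that lemma, take $\varepsilon=R/(2C_3)$ and $\delta=\varepsilon/(1+L)$. The ratio
$\Gamma(R)/\delta$ does not depend on $R$, so $H$ and $\nu^*$ can be chosen independently of $R$. By
\eqref{unif}, $R_0,\bar\rho\le R$ implies $\|z(k)\|\le\max\{C_3\bar\rho,R/2\}$ for $k\ge T_{\nu^*}$. Restart
the solution at $T_{\nu^*+1}$, with its values on $[T_{\nu^*},T_{\nu^*+1}]$ as initial data, and repeat. By
induction, the initial data at time $T_{i(\nu^*+1)}$ have size at most $\max\{2^{-i}R_0,C_3\bar\rho\}$.
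Together with \eqref{O}, this proves \eqref{exp} with $\lambda=2^{-1/(\nu^*+1)}$.
\end{proof}

Thus, for \eqref{lsys} and each $N$, the infimum of the linear asymptotic gains is the same for causal
controllers and for quantized memoryless rules. When it is finite, one rule gives exponential decay under
every delay bound $\tau$, at a rate of at least a constant times $1/(\tau+1)$.

\section{Examples}\label{Sec05}

The first example determines the largest attainable spacing for a class of scalar systems.

\begin{example}\label{ex1}
Consider \eqref{lsys} with $n=m=1$, $A_1=a_1\ge0$, $A_2=a_2$, $B=1$ and $\Theta=\R$. Put
$S_j=\sum_{i=0}^{j-1}a_1^i$. The statements of Theorem~\ref{thm:main} hold for some $\gamma$ if and only if
$|a_2|S_N<1$.
\end{example}

Suppose that $|a_2|S_N<1$, and take $E=\R^2$ and $\kappa(x)=-a_1^Nx/S_N$. For a finite or periodic
solution, let $M=\max|x|$ and $\Delta=|a_2|M+2\bar\rho$. If $k_i$ is an event time, then
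\[
|x(k_i+j)|\le\frac{a_1^jS_{N-j}}{S_N}\,|x(k_i)|+S_j\Delta,\qquad0\le j\le N.
\]
The case $j=N$ gives $|x(k_{i+1})|\le S_N\Delta$. Since $a_1^jS_{N-j}+S_j=S_N$, it follows that
$|x(k)|\le S_N\Delta$ from the second event on. For a periodic solution we get
$M\le2S_N\bar\rho/(1-|a_2|S_N)$, and hence \eqref{P} with a linear gain. For a finite solution, fewer than
$2N$ steps precede the second event, so \eqref{O} holds as well. Lemma~\ref{lem:closing} now gives (iii).

Conversely, suppose that $|a_2|S_N\ge1$ and that (iii) holds. Start with $u(-1)=1$, and at each event choose
$|\eta|=1$ so that $|u|\ge1$. If we keep $d=0$ and $v=0$, another event must occur, by \eqref{AG}. At an
event time $k$, let $[x_-,x_+]$ be the smallest interval that contains all states so far. The input is fixed
for the next $N$ steps. During these steps we may use either $(w,v)=(x_+,\operatorname{sgn}a_2)$ or
$(w,v)=(x_-,-\operatorname{sgn}a_2)$. The two resulting values of $x(k+N)$ differ by
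\[
S_N\big(|a_2|(x_+-x_-)+2\big)\ge x_+-x_-+2.
\]
One of them lengthens the interval by at least $1$. Repeating this produces arbitrarily large finite
solutions with fixed initial data and $\bar\rho\le1$, contrary to \eqref{KL}.

Up to a scaling of the input, the plant in the second example of \citet{ZBG23} has the linearization
$a_1=1$, $a_2=0.05$. For this linear plant, with a free input and arbitrarily varying delay, a memoryless
rule attains $N=19$, and no causal controller has an asymptotic gain for $N=20$.

\medskip
The second example shows that admissible delays cannot be replaced by bounded delays in (i), and that
time-invariance cannot be dropped from (ii).

\begin{example}\label{ex2}
Let $N=1$, $p=0$, $\Theta=\R$, and
\[
x(k+1)=u(k)+\psi_1(x(k))\,\psi_2(x(k-d(k)))+v(k),
\]
where $\psi_1(x)=\max\{0,1-2|x|\}$ and $\psi_2(w)=3\max\{0,1-|w-3|\}$. A time-dependent controller satisfies
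\eqref{O} and \eqref{AG} for all bounded delays, with $\Gamma(r)=\gamma(r)=34r$. Nevertheless, (i)--(iii) fail
for every $\gamma$.
\end{example}

Let the controller update at every step, with $\theta(k)=1$ if $x(k)\ge1/2$ and $k$ is not a perfect square,
and $\theta(k)=0$ otherwise. Then $\|z(k+1)\|\le4+2\rho(k)$, which gives both bounds when their arguments are
at least $1/8$. Now suppose that $\rho<1/8$ from some time on. Once the current state is below $1/2$ and all
states that the delay can still reach are below $2$, we have $u(k)=\eta(k)$ and $x(k+1)=\eta(k)+v(k)$ forever.
Call this the resting regime. If $R_0,\bar\rho<1/8$, it holds from the start, and \eqref{O} follows.

Let the delay be bounded by $\tau$, and take large consecutive squares $k_1<k_2$ with $k_2-k_1>2\tau+2$. If
$x(k)<1/2$ on $[k_1+1,k_1+\tau+1]$, the resting regime is reached. Otherwise $x(k)\in(3/4,5/4)$ on
$[k_1+\tau+2,k_2]$, and the resting regime is reached at time $k_2+1$. This proves \eqref{AG} for bounded
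delays.

Suppose now that some causal controller has an asymptotic gain. Start from $x(0)=3$ and keep $\eta=0$. With
$d=0$ and $v=0$, both $x(k)$ and $u(k)$ tend to zero. When they are small, let the delay point to the latest
time at which $x=3$. A disturbance with $|v(k)|\le|u(k)|+6|x(k)|$ then gives $x(k+1)=3$. Repeat this, waiting
each time until the required disturbance is smaller, so that $\rho(k)\to0$. The delays are admissible and
$x(k)=3$ infinitely often, which contradicts \eqref{AG}.

Here the clock lets the controller wait longer than any fixed delay bound, and by Theorem~\ref{thm:main} no
controller as in (ii) can imitate it. This complements the observation of \citet{ZBG23} that time dependence
is needed for their trigger.

\section{Conclusions}\label{Sec06}

For continuous discrete-time systems with measured state and arbitrarily varying admissible state delays,
memoryless rules attain every spacing and every asymptotic gain that causal controllers attain. They also
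match all finite-dimensional time-invariant controllers that are delay-independently ISS under bounded delays.
The theorem is an existence result. It uses robustness to disturbances in the plant and in the updates, and
the rule that it produces need not be continuous. It makes no claim for constant delays or for a known delay
bound.

The following questions remain open:
\begin{itemize}
\item how to compute the rule with global guarantees, for instance from finite versions of the game in
Lemma~\ref{lem:game}, whose size would not depend on the delay bound;
\item when the set $E$ can be described by a threshold on the measurement error;
\item how much memory is needed if the average update rate is constrained instead of the minimum spacing;
\item whether the theorem extends to continuous time.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1989)]{BT89}
D.P. Bertsekas, J.N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}, Prentice
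Hall, 1989.

\bibitem[Casares and Ohlmann(2026)]{CO26}
A. Casares, P. Ohlmann, Positional $\omega$-regular languages, \emph{TheoretiCS} (2026), arXiv:2401.15384.

\bibitem[Clarke et al.(1997)]{CLSS97}
F.H. Clarke, Yu.S. Ledyaev, E.D. Sontag, A.I. Subbotin, Asymptotic controllability implies feedback
stabilization, \emph{IEEE Trans. Automat. Control} 42 (1997) 1394--1407.

\bibitem[Elia and Mitter(2001)]{EM01}
N. Elia, S.K. Mitter, Stabilization of linear systems with limited information, \emph{IEEE Trans. Automat.
Control} 46 (2001) 1384--1400.

\bibitem[Emerson(1985)]{Eme85}
E.A. Emerson, Automata, tableaux, and temporal logics, in: \emph{Logics of Programs}, Lecture Notes in
Computer Science 193, Springer, 1985.

\bibitem[Eqtami et al.(2010)]{EDK10}
A. Eqtami, D.V. Dimarogonas, K.J. Kyriakopoulos, Event-triggered control for discrete-time systems, in:
\emph{Proc. American Control Conference}, 2010.

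\bibitem[Gielen et al.(2013)]{GLR13}
R.H. Gielen, M. Lazar, S.V. Rakovi\'c, Necessary and sufficient Razumikhin-type conditions for stability of
delay difference equations, \emph{IEEE Trans. Automat. Control} 58 (2013) 2637--2642.

\bibitem[Heemels et al.(2013)]{HDT13}
W.P.M.H. Heemels, M.C.F. Donkers, A.R. Teel, Periodic event-triggered control for linear systems, \emph{IEEE
Trans. Automat. Control} 58 (2013) 847--861.

\bibitem[Jankovic(2001)]{Jan01}
M. Jankovic, Control Lyapunov--Razumikhin functions and robust stabilization of time delay systems,
\emph{IEEE Trans. Automat. Control} 46 (2001) 1048--1060.

\bibitem[Klarlund(1994)]{Kla94}
N. Klarlund, Progress measures, immediate determinacy, and a subset construction for tree automata,
\emph{Ann. Pure Appl. Logic} 69 (1994) 243--268.

\bibitem[Liu and Hill(2009)]{LH09}
B. Liu, D.J. Hill, Input-to-state stability for discrete time-delay systems via the Razumikhin technique,
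\emph{Systems Control Lett.} 58 (2009) 567--575.

\bibitem[Liu et al.(2019)]{LHSH19}
B. Liu, D.J. Hill, Z. Sun, J. Huang, Event-triggered control via impulses for exponential stabilization of
discrete-time delayed systems and networks, \emph{Internat. J. Robust Nonlinear Control} 29 (2019).

\bibitem[Selivanov and Fridman(2016)]{SF16}
A. Selivanov, E. Fridman, Event-triggered $H_\infty$ control: a switching approach, \emph{IEEE Trans. Automat.
Control} 61 (2016), arXiv:1506.01587.

\bibitem[Shamma(1996)]{Sha96}
J.S. Shamma, Optimization of the $\ell^\infty$-induced norm under full state feedback, \emph{IEEE Trans.
Automat. Control} 41 (1996) 533--544.

\bibitem[Sontag and Wang(1996)]{SW96}
E.D. Sontag, Y. Wang, New characterizations of input-to-state stability, \emph{IEEE Trans. Automat. Control}
41 (1996) 1283--1294.

\bibitem[Tabuada(2007)]{Tab07}
P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, \emph{IEEE Trans. Automat.
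Control} 52 (2007) 1680--1685.

\bibitem[Tabuada(2009)]{Tab09}
P. Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}, Springer, 2009.

\bibitem[Teel(1998)]{Tee98}
A.R. Teel, Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem, \emph{IEEE
Trans. Automat. Control} 43 (1998) 960--964.

\bibitem[Zhang and Braverman(2023)]{ZB23}
K. Zhang, E. Braverman, Delayed impulsive stabilisation of discrete-time systems: a periodic event-triggering
algorithm, arXiv:2304.12976, 2023.

\bibitem[Zhang et al.(2022)]{ZBG23}
K. Zhang, E. Braverman, B. Gharesifard, Event-triggered control for discrete-time delay systems,
arXiv:2209.07560, 2022.

\end{thebibliography}
\end{document}
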